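# Spectral Gaps Beyond Linear Manifolds: Stability and self-averaging of the exact score Jacobian away from first-order transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric phases of a diffusion model are read from gaps in the spectrum of the Jacobian of its score. Ventura et al. (2025) computed this spectrum for Gaussian data on a random linear subspace. We study the exact score of arbitrary data in $\mathbb R^d$ with second moment $O(d)$. We measure the Jacobian in mean normalized trace norm, which controls the bulk of the spectrum but not individual eigenvalues. As $d\to\infty$, we prove that three properties of a fixed time are equivalent: there is no first-order transition at that time; the Jacobian is continuous there; the Jacobian is stable when the data and the noisy sample are replaced by coupled copies at root-mean-square distance $o(\sqrt d)$. At such times the spectrum is self-averaging given the generated sample. Between two such times, along a typical trajectory, the normalized sums of the smallest eigenvalues grow no faster than in the linear model. Finally, for Gaussian latents mapped by an embedding with Lipschitz inverse and Frobenius curvature at most $\kappa$, the Jacobian at time $t$ is within $O((\kappa^2t)^{1/3})$ of that of the tangent linear model, uniformly in the dimensions and latent variances. For these manifolds, and for $\kappa^2t\ll1$, this proves a conjecture of Ventura et al. for the bulk of the spectrum.

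## 1 Introduction

Diffusion models generate data by undoing a noising process, and different features of a sample are fixed at different noise levels. Ventura et al. (2025) proposed to follow this process through the eigenvalues of the Jacobian of the score. For Gaussian data on a linear manifold they found a trivial phase, a coverage phase and a consolidation phase, separated by smooth crossovers. They conjectured that the same picture describes the tangent spaces of curved manifolds, and used it to interpret spectra measured around single natural images.

That step relies on properties that are automatic in the linear model, where the Jacobian does not depend on position. The spectrum should not depend on the noise that was drawn. It should survive small departures from an exact manifold, and it should change gradually in time. None of this is clear for general data. In the worst case the score at time $t$ is analytic only in balls of radius about $\sqrt{t/d}$, up to a logarithm, and its normalized Jacobian can have eigenvalues of order $d$ (Gao and Jiao, 2026). The noise itself has length $\sqrt{td}$.

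We show that the bulk of the spectrum behaves far better than these worst cases suggest. All our results concern the exact score and hold in normalized trace norm. The first three assume only that the data have second moment $O(d)$.

**I) Crossovers and transitions.** The Jacobian is continuous at a given time if and only if there is no first-order transition at that time. This is also exactly when it is stable under coupled perturbations of size $o(\sqrt d)$ (Theorem 1).

**II) Self-averaging.** At such times the spectrum is asymptotically a function of the generated sample alone (Theorem 2). Averaged over time, continuity, stability and self-averaging hold in every dimension with universal constants (Theorem 3).

**III) Extremality of the linear model.** Between two such times, the linear theory bounds the growth of the spectrum along a typical single trajectory (Theorem 4).

**IV) Curved manifolds.** For Gaussian latents and an embedding with Lipschitz inverse and Frobenius curvature at most $\kappa$, the tangent linear model is accurate once $\kappa^2t\ll1$, in any dimension (Theorem 5).

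## 2 The manifold hypothesis in high dimension

Write the data as $x_0=G(z)$, where $z\sim\mathcal N(0,D)$ is a latent vector in $\mathbb R^m$ and $D\succ0$. Let $G:\mathbb R^m\to\mathbb R^d$ be $C^2$, with Jacobian $A(z)\in\mathbb R^{d\times m}$. We say that $G$ has **Frobenius curvature at most** $\kappa$ if, for some $\ell>0$ and all $z,z'$,
$$|G(z)-G(z')|\ge\ell|z-z'|,\qquad \|A(z)-A(z')\|_F\le\kappa\ell^2|z-z'|.\tag{1}$$
The **tangent linear model** at $z$ is the Gaussian law with covariance $\Sigma(z)=A(z)DA(z)^\top$.

Consider the hidden manifold model $G(z)=\Phi(Fz)$ of Goldt et al. (2020), where $\Phi$ acts coordinatewise, $\Phi'\ge b_1>0$ and $|\Phi''|\le b_2$. If $F$ has full column rank, then (1) holds with $\ell=b_1s_{\min}(F)$ and $\kappa\ell^2=b_2\|F\|_{\rm op}^2$. So $\kappa$ stays bounded as $d\to\infty$ for any well-conditioned $F$, random or not. By the chain rule the same holds for networks of fixed depth built from such layers, if $\Phi'$ and the weight norms are also bounded above and below.

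The argument of Ventura et al. for their conjecture asks that the noise ball be smaller than the radius of curvature. This means $\kappa^2t\ll1/d$, which leaves no fixed time in the high-dimensional limit. We will remove the factor $1/d$. Assumption (1) is used only in Theorem 5.

## 3 Background on generative diffusion models

Let $x_0\sim\mu$ have finite second moment, and let $x_t=x_0+B_t$ for an independent Brownian motion $B$. Exact generation runs this path backward and outputs $x_0$. Let $p_t$ be the density of $x_t$, $s_t=\nabla\log p_t$ the score and $H_t=\nabla s_t$ its Jacobian. The denoiser is $\hat x_t(x)=\mathbb E[x_0\mid x_t=x]=x+ts_t(x)$, and
$$K_t:=I+tH_t=\nabla\hat x_t=C_t/t,\qquad C_t(x)=\operatorname{Cov}(x_0\mid x_t=x).\tag{2}$$
The matrix $J_t$ of Ventura et al. is $K_t-I$. Functions with subscript $t$ are evaluated at $x_t$ unless stated otherwise. The rescaling $(x,t)\mapsto(x/\sqrt T,t/T)$ leaves $K$ unchanged.

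For a $d\times d$ matrix we use the **normalized trace norm**
$$\|M\|=d^{-1}\operatorname{tr}\sqrt{M^\top M}\le d^{-1/2}\|M\|_F .$$
The positive and negative parts of a symmetric matrix are $M_\pm$. The letter $c$ denotes universal constants. We use four standard facts.

**Denoising error and entropy.** Put $e(t)=\mathbb E\|C_t\|$, and let $\mathsf h$ be differential entropy. Then (Stam, 1959; Payaró and Palomar, 2009)
$$e(t)=t-\frac{t^2}{d}\mathbb E|s_t|^2\le t,\qquad e'(t)=\frac1d\mathbb E\operatorname{tr}K_t^2,\qquad \frac{\mathrm d}{\mathrm dt}\mathsf h(x_t)=\frac12\mathbb E|s_t|^2 .\tag{3}$$
In particular $\mathbb E\|K_t\|\le1$.

**Total covariance.** For $r<t$, the Markov property gives
$$\mathbb E[C_r\mid x_t]\preceq C_t,\qquad \mathbb E|\hat x_r-\hat x_t|^2=d\,(e(t)-e(r)).\tag{4}$$

**Side information.** Let $(S,x_0)$ be independent of $B$. Let $s^S_t$ be the score of the law of $x_t$ given $S$, and $e^S(t)$ the mean denoising error per coordinate when $S$ is known. Since $s_t=\mathbb E[s_t^S\mid x_t]$, (3) gives
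$$e(t)-e^S(t)=\frac{t^2}d\mathbb E|s^S_t-s_t|^2,\qquad \int_{t_1}^{t_2}\mathbb E|s^S_t-s_t|^2\,\mathrm dt=2\mathsf I(S;x_{t_1})-2\mathsf I(S;x_{t_2}),\tag{5}$$
where $\mathsf I$ is mutual information.

**Gaussian integration by parts.** Let $b\sim\mathcal N(b_0,rI)$, and let $f:\mathbb R^d\to\mathbb R^d$ be $C^1$ with $f(b)\in L^2$ and $\nabla f(b)\in L^1$. Then $\mathbb E\nabla f(b)=\mathbb E[f(b)(b-b_0)^\top]/r$, so Bessel's inequality gives
$$\|\mathbb E\nabla f(b)\|\le\Big(\frac{\mathbb E|f(b)|^2}{rd}\Big)^{1/2}.\tag{6}$$

## 4 Spectral gaps and regular times

Order eigenvalues increasingly, and let $\rho_M=d^{-1}\sum_j\delta_{\lambda_j(M)}$ and $\rho_t=\rho_{K_t}$. For symmetric matrices, Lidskii's inequality (Bhatia, 1997) reads
$$W_1(\rho_M,\rho_{M'})=d^{-1}\sum_j|\lambda_j(M)-\lambda_j(M')|\le\|M-M'\|.\tag{7}$$
If $\|M-M'\|\to0$, then all but $o(d)$ ordered eigenvalues agree up to $o(1)$. So this norm sees the gaps between macroscopic bulks, while allowing $o(d)$ stray eigenvalues inside them.

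### 4.1 The linear flow of eigenvalues

For Gaussian data with covariance $\Sigma$ we have $K_t=\Sigma(t+\Sigma)^{-1}$. For $r<t$ this gives $K_r=\Lambda_{r,t}(K_t)$, where
$$\Lambda_{r,t}(\lambda)=\frac{t\lambda}{r+(t-r)\lambda}.\tag{8}$$
On $[0,\infty)$ this function is increasing, $(t/r)$-Lipschitz and at most $t/(t-r)$. For arbitrary data,
$$\mathbb E[K_r\mid x_t]\preceq\Lambda_{r,t}(K_t).\tag{9}$$
Indeed, $w=(tx_r-rx_t)/(t-r)$ equals $x_0$ plus Gaussian noise of variance $v=tr/(t-r)$, independent of $(x_0,x_t)$. Given $x_t$, the estimator
$$y=\hat x_t+C_t(C_t+v)^{-1}(w-\hat x_t)\tag{10}$$
has error covariance $r\Lambda_{r,t}(K_t)$, and the posterior mean $\hat x_r$ does at least as well.

### 4.2 Regular times

A **data sequence** is a sequence of laws $\mu_d$ on $\mathbb R^d$, with $d\to\infty$ and $\mathbb E|x_0|^2=O(d)$. We usually omit the index $d$. A time $t>0$ is **regular** if
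$$\lim_{h\downarrow0}\limsup_{d\to\infty}\,[e_d(t+h)-e_d(t-h)]=0 .$$
Equivalently, $e_d(t_d)-e_d(t)\to0$ whenever $t_d\to t$.

By Helly's theorem, every data sequence has a subsequence along which $e_d$ converges pointwise. Along it, the non-regular times are the jumps of the limit, so there are at most countably many. By (3) they are exactly the kinks of the limiting entropy $\lim d^{-1}[\mathsf h(x_t)-\mathsf h(x_1)]$. We therefore call them **first-order transitions**. They do occur, for example for exponentially large random data sets (Merhav et al., 2010; Biroli et al., 2024).

Regularity can be transferred. Suppose $t$ is regular for $e_d$, the functions $\tilde e_d$ are nondecreasing, and for some $a_d\to0$,
$$\int_{t/2}^{2t}|e_d(r)-\tilde e_d(r+a_d)|\,\mathrm dr\to0 .\tag{11}$$
Then $t$ is regular for $\tilde e_d$. To see this, fix $h<t/6$ and average over $[t+2h,t+3h]$ and $[t-3h,t-2h]$. This gives $\tilde e_d(t+h)-\tilde e_d(t-h)\le e_d(t+3h)-e_d(t-3h)+o(1)$.

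## 5 Phenomenology of generative diffusion beyond linear manifolds

Tildes denote the objects attached to a second data distribution $\tilde\mu$.

### 5.1 Crossovers and phase transitions

**Theorem 1.** *For every data sequence and every $t>0$, the following are equivalent.*

*(a) The time $t$ is regular.*

*(b) Whenever $t_d\to t$, we have $\mathbb E\|K_{t_d}(x_{t_d})-K_t(x_t)\|\to0$.*

*(c) Whenever $t_d\to t$, we have $W_1(\mathbb E\rho_{t_d},\mathbb E\rho_t)\to0$.*

*(d) Whenever $W_2(\mu_d,\tilde\mu_d)=o(\sqrt d)$, every coupling of $x_t\sim p_t$ and $\tilde x_t\sim\tilde p_t$ with $\mathbb E|x_t-\tilde x_t|^2=o(d)$ satisfies*
$$\mathbb E\|K_t(x_t)-\tilde K_t(\tilde x_t)\|\to0 .$$

Condition (a) concerns one number, the optimal denoising loss. Conditions (b) and (d) concern the whole matrix, including its eigenvectors. In particular, a bulk cannot split discontinuously at a fixed time while the mean eigenvalue stays continuous.

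For Gaussian data $e'\le1$, so every time is regular. Part (d) then shows that the linear theory is universal. Any data within Wasserstein distance $o(\sqrt d)$ of a Gaussian data sequence with covariance $\Sigma$ satisfy $\mathbb E\|\tilde K_t-\Sigma(t+\Sigma)^{-1}\|\to0$ at every $t>0$. The perturbation may be curved, discrete or adversarial.

### 5.2 Self-averaging

**Theorem 2.** *At a regular time $t$ of any data sequence,*
$$\mathbb E\,W_1\big(\rho_t,\ \mathbb E[\rho_t\mid x_0]\big)\to0 .$$
*If moreover $x_0$ is the image of a standard Gaussian vector under a map with Lipschitz constant $o(\sqrt d)$, then $\mathbb E\,W_1(\rho_t,\mathbb E\rho_t)\to0$.*

Thus a typical sample has its own spectrum at each regular time, and one noisy copy suffices to measure it. Conditioning on $x_0$ is needed in general, since the data may be a mixture of manifolds of different dimensions.

After averaging over time, neither a limit nor a regularity assumption is needed.

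**Theorem 3.** *Let $\mu,\tilde\mu$ be laws on $\mathbb R^d$ with finite second moments, and let $T>0$.*

*(i) For $0<\delta\le1$, $\ \frac1T\int_T^{2T}\mathbb E\|K_{t+\delta T}-K_t\|\,\mathrm dt\le c\sqrt\delta$.*

*(ii) For each $\eta>0$ there is a function $\Omega$ with $\frac1T\int_T^{2T}\Omega(t)\,\mathrm dt\le c\,\eta^{1/7}$ such that, for every $t\in[T,2T]$ and every coupling of $p_t$ and $\tilde p_t$ with $\mathbb E|x_t-\tilde x_t|^2\le\eta^2td$,*
$$\mathbb E\|K_t(x_t)-\tilde K_t(\tilde x_t)\|\le\Omega(t).$$

*(iii) For every real function $\Psi$ that is $1$-Lipschitz for $\|\cdot\|$,*
$$\frac1T\int_T^{2T}\mathbb E\big|\Psi(K_t)-\mathbb E[\Psi(K_t)\mid x_0]\big|\,\mathrm dt\le c\,d^{-1/14}.$$

In the sense of (ii), the length scale on which the Jacobian varies is $\sqrt{td}$, the full size of the noise.

### 5.3 The linear model is extremal

Inequality (9) holds on average. In high dimension it becomes a law for single trajectories.

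**Theorem 4.** *Let $r<t$ be regular times of a data sequence, and let $\varepsilon>0$. With probability tending to one,*
$$\frac1d\sum_{j\le k}\lambda_j(K_r)\le\frac1d\sum_{j\le k}\Lambda_{r,t}\big(\lambda_j(K_t)\big)+\varepsilon\qquad\text{for all }k\le d .$$
*If $\mathbb E\operatorname{tr}[\Lambda_{r,t}(K_t)-K_r]=o(d)$, then $\mathbb E\|K_r-\Lambda_{r,t}(K_t)\|\to0$.*

So the mean of a macroscopic group of eigenvalues below a gap cannot rise faster than the linear theory predicts. If the mean trace follows the linear prediction, then so does the entire matrix.

### 5.4 Curved manifolds

**Theorem 5.** *Let $x_0=G(z)$ with $z\sim\mathcal N(0,D)$ and $D\succ0$, where $G$ is $C^2$ and satisfies (1). For every $t>0$,*
$$\mathbb E\big\|K_t(x_t)-\Sigma(z)\,(t+\Sigma(z))^{-1}\big\|\le70\,(\kappa^2t)^{1/3}.$$

Suppose also that $G$ is $L$-Lipschitz, and that $D$ has $k$ eigenvalues $\sigma_1^2$ and $m-k$ eigenvalues $\sigma_2^2<\sigma_1^2$. Then the nonzero eigenvalues of $\Sigma(z)$ lie in the intervals $[\ell^2\sigma_i^2,L^2\sigma_i^2]$, with the same multiplicities. Up to the error in Theorem 5:

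- at $t=\ell L\sigma_1\sigma_2$, the matrix $K_t$ is within $L\sigma_2/(\ell\sigma_1)$ of a projection of rank $k$;
- at every $t$, it is within $t/(\ell\sigma_2)^2$ of the projection on the tangent space.

When $\sigma_2$ is small, the intermediate gap is therefore open at times of order $\sigma_1\sigma_2$, and gives way to the manifold gap for $t\ll\sigma_2^2$. These are the coverage and consolidation phases of Ventura et al., with their time scales, on a curved manifold and uniformly in $d$.

## 6 Theoretical analysis of the Jacobian for arbitrary data

We prove Theorems 1–3 here, and Theorems 4 and 5 in the appendices. A monotone potential shows that the Jacobian barely changes when a little noise is added. It is then close to its own Gaussian average, which by (6) depends only on values of the score. Those values can be compared by information inequalities.

### 6.1 A monotone potential

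Define
$$\phi(t)=d^{-1}\mathbb E\log\det(I+C_t)\in[0,t],\qquad u_L(t)=d^{-1}\mathbb E\operatorname{tr}(C_t-L)_+ .$$

**Lemma 6.** *For $0<r<t$, the increment $\beta=\phi(t)-\phi(r)$ is nonnegative, and for all $L\ge0$,*
$$\mathbb E\|C_r-C_t\|\le\sqrt{8\beta}\,\big(d^{-1}\mathbb E\operatorname{tr}(I+C_t)^2\big)^{1/2},\tag{12}$$
$$\mathbb E\|C_r-C_t\|\le2u_L(t)+(1+L)\sqrt{8\beta}.\tag{13}$$

*Proof.* Put $V=I+C_t$, $\Delta=C_r-C_t$ and $R=V^{-1/2}\Delta V^{-1/2}$. Then $I+R\succ0$. By (4), $\mathbb E\operatorname{tr}R\le0$ and $\mathbb E\operatorname{tr}\Delta\le0$. Also $\mathbb E\operatorname{tr}\log(I+R)=-d\beta$.

The function $\lambda-\log(1+\lambda)$ is nonnegative, and it is at least $\lambda^2/2$ on $(-1,0]$. Hence
$$\tfrac12\mathbb E\operatorname{tr}R_-^2\le\mathbb E\operatorname{tr}[R-\log(I+R)]\le d\beta .$$
Since $\Delta=V^{1/2}R_+V^{1/2}-V^{1/2}R_-V^{1/2}$,
$$d\|\Delta\|\le\operatorname{tr}VR_++\operatorname{tr}VR_-=\operatorname{tr}\Delta+2\operatorname{tr}VR_- .$$
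Taking expectations and using Cauchy–Schwarz gives (12). For (13), use $0\preceq R_-\preceq I$ to get
$$\operatorname{tr}VR_-\le\operatorname{tr}(C_t-L)_++(1+L)\operatorname{tr}R_-,$$
and note that $d^{-1}\mathbb E\operatorname{tr}R_-\le\sqrt{2\beta}$. ∎

*Proof of Theorem 3(i).* Take $T=1$ and $0<h\le1$. Since $\phi$ is monotone, $\int_1^2[\phi(t+h)-\phi(t)]\,\mathrm dt\le3h$. By (3),
$$\int_1^3d^{-1}\mathbb E\operatorname{tr}(I+C_t)^2\,\mathrm dt\le\int_1^3(2+18e'(t))\,\mathrm dt\le58 .$$
So (12) and Cauchy–Schwarz give $\int_1^2\mathbb E\|C_{t+h}-C_t\|\,\mathrm dt\le c\sqrt h$. For $1\le t\le2$, (2) gives
$$\max\big\{\mathbb E\|K_{t+h}-K_t\|,\ \mathbb E\|H_{t+h}-H_t\|\big\}\le\mathbb E\|C_{t+h}-C_t\|+5h,\tag{14}$$
which finishes the proof. ∎

### 6.2 No jump without a first-order transition

*Proof that (a) implies (b) in Theorem 1.* Rescale so that the regular time is $1$. Since $\mathbb E\|C_t-K_t\|\le|t-1|$, it suffices to prove (b) for $C$.

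*Step 1: large eigenvalues carry little trace.* For $r<t$, (4) gives $C_t=\mathbb E[C_r\mid x_t]+N$, with $N\succeq0$ and $\mathbb E\|N\|=e(t)-e(r)$. The formula $\operatorname{tr}(C-L)_+=\max_{0\preceq P\preceq I}\operatorname{tr}P(C-L)$ then yields
$$u_L(t)\le u_L(r)+e(t)-e(r).$$
Fix $\varepsilon>0$, and choose $h\le1/4$ with $\limsup_d[e(1+h)-e(1-2h)]\le\varepsilon$. By (3), for each $d$ there is $r\in[1-2h,1-h]$ with $d^{-1}\mathbb E\operatorname{tr}C_r^2\le1/h$, and hence $u_L(r)\le1/(hL)$. With $L=1/(h\varepsilon)$ we obtain
$$\limsup_d\ \sup_{|t-1|\le h}u_L(t)\le2\varepsilon .\tag{15}$$

*Step 2: reduction to the potential.* It suffices to show that every subsequence has a further subsequence along which (b) holds. By Helly's theorem we may thus assume that $\phi_d$ converges pointwise to a nondecreasing function $\bar\phi$. For $1-h\le r_0<t_0\le1+h$, (13) and (15) give
$$\limsup_d\ \sup_{r_0\le r<t\le t_0}\mathbb E\|C_r-C_t\|\le4\varepsilon+(1+L)\sqrt{8(\bar\phi(t_0)-\bar\phi(r_0))}.\tag{16}$$
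Since $\varepsilon$ is arbitrary, (b) follows once we prove $\bar\phi(1+)=\bar\phi(1-)$.

*Step 3: the potential does not jump.* Let $0<\theta<\delta<h$. Condition on $x_{1-\delta}$ and on the increment $x_{1+\theta}-x_{1-\theta}$. Apply (6) to $f=\hat x_{1+\theta}-\hat x_{1-\theta}$, viewed as a function of the remaining increment $b=x_{1-\theta}-x_{1-\delta}$. Its Jacobian is $K_{1+\theta}-K_{1-\theta}$. By (4) and Jensen's inequality,
$$\mathbb E\big\|\mathbb E[K_{1+\theta}-K_{1-\theta}\mid x_{1-\delta}]\big\|\le\Big(\frac{e(1+\theta)-e(1-\theta)}{\delta-\theta}\Big)^{1/2}=:\zeta .$$
It follows that
$$\mathbb E\big\|\mathbb E[C_{1+\theta}\mid x_{1-\delta}]-C_{1-\delta}\big\|\le\zeta+2\theta+\mathbb E\|C_{1-\theta}-C_{1-\delta}\| .$$
On positive semidefinite matrices, $d^{-1}\log\det(I+\cdot)$ is concave and $1$-Lipschitz for $\|\cdot\|$. Therefore
$$\phi_d(1+\theta)\le\phi_d(1-\delta)+\zeta+2\theta+\mathbb E\|C_{1-\theta}-C_{1-\delta}\| .$$
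Let $d\to\infty$ and then $\theta\to0$. By regularity $\zeta$ vanishes in this limit, and (16) gives
$$\bar\phi(1+)\le\bar\phi(1-\delta)+4\varepsilon+(1+L)\sqrt{8(\bar\phi(1-)-\bar\phi(1-\delta))}.$$
Now let $\delta\to0$, and finally $\varepsilon\to0$. ∎

### 6.3 Stability under couplings

**Lemma 7.** *Let $q,\tilde q$ be coupled vectors with finite second moments and $\mathbb E|q-\tilde q|^2\le\eta^2d$, where $\eta>0$. Let $\delta>0$ and $a=\eta\sqrt\delta$. Take a Brownian motion $b$ and a standard Gaussian vector $g$, independent of each other and of $(q,\tilde q)$. Put*
$$y_r=q+b_r,\qquad \tilde y_r=\tilde q+\sqrt a\,g+b_r .$$
*Let $v_r$ and $\tilde v_r$ be the scores of the laws of $y_r$ and $\tilde y_r$, evaluated at these points. Then*
$$\int_\delta^\infty\mathbb E|v_r-\tilde v_r|^2\,\mathrm dr\le6\eta d/\sqrt\delta .$$

*Proof.* Let $S=\tilde q-q+\sqrt a\,g$. Since $\tilde y_r=y_r+S$, the two conditional scores given $S$ are the same random vector $v_r^S$. The capacity bound for a Gaussian channel gives
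$$\mathsf I(S;y_\delta)\le\mathsf I(S;q,\tilde q)\le\frac{\eta^2d}{2a}.$$
By the chain rule,
$$\mathsf I(S;\tilde y_\delta)\le\mathsf I(S;q,\tilde q)+\mathsf I(g;\sqrt a\,g+b_\delta)\le\frac{\eta^2d}{2a}+\frac{ad}{2\delta}.$$
Use $|v_r-\tilde v_r|^2\le2|v_r-v_r^S|^2+2|\tilde v_r-v_r^S|^2$, and apply (5) to each term. The integral is at most $d(4\eta^2/a+2a/\delta)=6\eta d/\sqrt\delta$. ∎

Define the scale-invariant modulus
$$\omega(t,\delta)=\frac1\delta\int_0^{3\delta t}\mathbb E\|H_{t+r}-H_t\|\,\mathrm dr .$$
The proof of Theorem 3(i) shows that its mean over $t\in[T,2T]$ is at most $c\sqrt\delta$ when $\delta\le1/6$. Section 6.2 and (14) show that
$$\lim_{\delta\to0}\limsup_d\omega(t,\delta)=0\qquad\text{at every regular time }t.\tag{17}$$

**Lemma 8.** *If $0<\eta\le\sqrt\delta$, every coupling of $p_t$ and $\tilde p_t$ with $\mathbb E|x_t-\tilde x_t|^2\le\eta^2td$ satisfies*
$$\mathbb E\|K_t(x_t)-\tilde K_t(\tilde x_t)\|\le\omega(t,\delta)+\tilde\omega(t,\delta)+\sqrt6\,\eta^{1/2}\delta^{-5/4}.$$

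*Proof.* Take $t=1$, and use the construction of Lemma 7 with $q=x_1$ and $\tilde q=\tilde x_1$. We may continue the two forward processes by $x_{1+r}=y_r$ and $\tilde x_{1+a+r}=\tilde y_r$. Note that $a\le\delta$. With $\mathcal G=\sigma(q,\tilde q,g)$,
$$K_1-\tilde K_1=\mathbb E[H_1-H_{1+r}\mid\mathcal G]+\mathbb E[H_{1+r}-\tilde H_{1+a+r}\mid\mathcal G]+\mathbb E[\tilde H_{1+a+r}-\tilde H_1\mid\mathcal G].\tag{18}$$
Take expected norms and average over $r\in[\delta,2\delta]$. The outer terms contribute at most $\omega(1,\delta)$ and $\tilde\omega(1,\delta)$.

The matrix inside the middle term is the Jacobian of $v_r-\tilde v_r$ with respect to $b_r$. By (6), Jensen's inequality and Lemma 7, this term contributes at most
$$\Big(\frac1{\delta^2d}\int_\delta^{2\delta}\mathbb E|v_r-\tilde v_r|^2\,\mathrm dr\Big)^{1/2}\le\sqrt6\,\eta^{1/2}\delta^{-5/4}.\qquad∎$$

*Proof of Theorem 3(ii).* If $\delta=\eta^{2/7}$ is at most $1/6$, let $\Omega(t)$ be the bound in Lemma 8. Otherwise take $\Omega=2$. ∎

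*End of the proof of Theorem 1.* By (7) and the convexity of $W_1$, (b) implies (c). The mean of $\mathbb E\rho_t$ is $e(t)/t$, so (c) implies (a).

Assume (a), and let $\tilde\mu_d$ be as in (d). Apply Lemma 7 to an optimal coupling $(q,\tilde q)=(x_0,\tilde x_0)$, with $\delta=t/2$ and $\eta\to0$. By the first formula in (3), and since $\mathbb E|s_r|^2\le d/r$ for all data, we obtain (11). Thus $t$ is regular for $\tilde\mu_d$ too. Now apply Lemma 8 to the coupling in (d). Let $d\to\infty$ and then $\delta\to0$, using (17) for both sequences. This proves (d).

Finally assume (d), and let $t_d\to t$. Put $\alpha_d=\sqrt{t/t_d}$, $\tilde x_0=\alpha_dx_0$ and $\tilde x_t=\alpha_dx_{t_d}$. Since $\mathbb E|x_0|^2=O(d)$, the hypotheses of (d) hold. Also $\tilde K_t(\tilde x_t)=K_{t_d}(x_{t_d})$, so (b) follows. ∎

### 6.4 From stability to self-averaging

Let $f$ be integrable for a standard Gaussian measure $\gamma$, in any dimension. We claim that there is a coupling $(\xi,\xi')$ of $\gamma$ with itself such that
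$$\mathbb E|\xi-\xi'|^2\le6,\qquad \mathbb E|f(\xi)-\mathbb Ef|\le\mathbb E|f(\xi)-f(\xi')| .\tag{19}$$
Let $M$ be a median of $f$. Write $\gamma=(\gamma_++\gamma_-)/2$, where the probability measures $\gamma_+$ and $\gamma_-$ are carried by $\{f\ge M\}$ and $\{f\le M\}$. Both have relative entropy at most $\log2$ with respect to $\gamma$. The inequality $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ of Talagrand (1996) gives $W_2^2(\gamma_+,\gamma_-)\le8\log2<6$.

Couple $\gamma_+$ and $\gamma_-$ optimally, and swap the two components with a fair coin. Both marginals are then $\gamma$, and
$$\mathbb E|f(\xi)-f(\xi')|=2\mathbb E|f-M|\ge\mathbb E|f-\mathbb Ef| .$$
This proves (19).

*Proof of Theorems 3(iii) and 2.* Let $\Psi$ be $1$-Lipschitz. For each $x_0$, apply (19) to $f(\xi)=\Psi(K_t(x_0+\sqrt t\,\xi))$. The couplings can be chosen measurably in $x_0$ (Villani, 2009, Corollary 5.22). We obtain a coupling $(x_t,x_t')$ of $p_t$ with itself such that $\mathbb E|x_t-x_t'|^2\le6t$ and
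$$\mathbb E\big|\Psi(K_t)-\mathbb E[\Psi(K_t)\mid x_0]\big|\le\mathbb E\|K_t(x_t)-K_t(x_t')\| .\tag{20}$$
Theorem 3(ii) with $\eta^2=6/d$ now gives Theorem 3(iii). At a regular time, Theorem 1(d) shows that (20) tends to zero, even if $\Psi$ depends on $d$.

To pass to $W_1$, fix $L$ and $\varepsilon$. Choose a finite $\varepsilon$-net $\psi_1,\dots,\psi_n$, in the uniform norm, of the $1$-Lipschitz functions on $[0,L]$ that vanish at $0$. For laws $\rho,\rho'$ on $[0,\infty)$, Kantorovich duality gives
$$W_1(\rho,\rho')\le\sum_{i\le n}\Big|\int\psi_i(\lambda\wedge L)\,\mathrm d(\rho-\rho')\Big|+2\varepsilon+\int(\lambda-L)_+\,\mathrm d(\rho+\rho').$$
Take $\rho=\rho_t$ and $\rho'=\mathbb E[\rho_t\mid x_0]$. The expected sum tends to zero by (7) and (20). By (15), the expectation of the last term has arbitrarily small limit superior when $L$ is large. This proves the first claim of Theorem 2.

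If $x_0$ is an $L_d$-Lipschitz image of a standard Gaussian vector, then $x_t$ is a $\sqrt{L_d^2+t}$-Lipschitz image of one. Apply (19) to that vector, without conditioning. The resulting coupling has $\mathbb E|x_t-x'_t|^2\le6(L_d^2+t)=o(d)$, and the same argument proves the second claim. ∎

## 7 Related work & Discussion

Stanczuk et al. (2022) used a gap in the singular values of score vectors to estimate the dimension of a fixed manifold at vanishing noise. Ventura et al. (2025) introduced the intermediate gaps and geometric phases studied here. Zhang et al. (2026) decompose the score on a compact curved manifold at large and small noise. George et al. (2025) study speciation and collapse times for hidden manifolds in proportional dimension. Theorem 5 instead identifies the Jacobian matrix, at noise levels independent of the dimension and with no randomness in the embedding.

For arbitrary data, the closest work we know is Gao and Jiao (2026), who find sharp radii of analyticity and sharp bounds on large posterior covariances. Their bounds necessarily depend on $d$. Ours avoid this dependence because we use a weaker norm and either average over time or exclude first-order transitions. Yakovlev et al. (2025) pass from score errors to Hessian errors by interpolation inequalities, under a smooth low-dimensional model and with constants that depend on dimension.

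In Bayesian inference, Gaussian observations are known to suppress large correlations (Eldan, 2020; El Alaoui and Montanari, 2022), and overlaps concentrate after a small perturbation (Barbier and Panchenko, 2022). These results limit the size of correlations, but do not give self-averaging or stability of the bulk of the covariance spectrum. Descriptions of the covariance matrix itself are known for particular models, such as the Sherrington–Kirkpatrick model (El Alaoui and Gaudio, 2024; Du et al., 2026). We know of no earlier version of Theorems 1–4 for arbitrary priors.

Several of our tools are borrowed. Tracking spectral functions of a posterior covariance comes from stochastic localization (Eldan, 2013), and Benton et al. (2024) used the integrated form of (3) for diffusion sampling. Lemma 7 is a score-level relative of the Wasserstein continuity of entropy (Polyanskiy and Wu, 2016). The passage from transport to concentration follows Marton (1986). The first step of Appendix B is a conditional form of the Bayesian Cramér–Rao bound (Van Trees, 1968).

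Our results have limits. They concern exact scores, and do not control the derivatives of a trained network. They say nothing about individual eigenvalues or spectral edges. Theorem 1 concerns a fixed time, so it allows jumps at sample-dependent times that are spread over a continuum. Theorem 5 needs a Lipschitz inverse and is informative only when $\kappa^2t$ is small. We do not claim that the exponents in Theorems 3 and 5 are optimal.

## References

- Barbier, J. and Panchenko, D. (2022). Strong replica symmetry in high-dimensional optimal Bayesian inference. *Comm. Math. Phys.*
- Benton, J., De Bortoli, V., Doucet, A., and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.
- Bhatia, R. (1997). *Matrix Analysis*. Springer.
- Biroli, G., Bonnaire, T., De Bortoli, V., and Mézard, M. (2024). Dynamical regimes of diffusion models. *Nature Communications*.
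- Du, H., Huang, B., Mohanty, S., and Rajaraman, A. (2026). Sampling from the Sherrington–Kirkpatrick model up to criticality. arXiv:2610.17717.
- El Alaoui, A. and Gaudio, J. (2024). Bounds on the covariance matrix of the Sherrington–Kirkpatrick model. *Electron. Commun. Probab.*
- El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*
- Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*.
- Gao, Y. and Jiao, Y. (2026). Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.
- George, A. J., Veiga, R., and Macris, N. (2025). Analysis of diffusion models for manifold data. arXiv:2502.04339.
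- Goldt, S., Mézard, M., Krzakala, F., and Zdeborová, L. (2020). Modeling the influence of data structure on learning in neural networks: The hidden manifold model. *Phys. Rev. X*.
- Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*.
- Merhav, N., Guo, D., and Shamai, S. (2010). Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions. *IEEE Trans. Inf. Theory*.
- Payaró, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*.
- Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*.
- Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*.
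- Stanczuk, J., Batzolis, G., Deveney, T., and Schönlieb, C.-B. (2022). Your diffusion model secretly knows the dimension of the data manifold. arXiv:2212.12611.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*
- Van Trees, H. L. (1968). *Detection, Estimation, and Modulation Theory, Part I*. Wiley.
- Ventura, E., Achilli, B., Silvestri, G., Lucibello, C., and Ambrogioni, L. (2025). Manifolds, random matrices and spectral gaps: The geometric phases of generative diffusion. *ICLR*. arXiv:2410.05898.
- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
- Yakovlev, K., Markovich, A., and Puchkin, N. (2025). Implicit score matching meets denoising score matching: improved rates of convergence and log-density Hessian estimation. arXiv:2512.24378.
- Zhang, Z., Huang, K., Zhao, T., Wang, M., and Chen, M. (2026). Diffusion model for manifold data: Score decomposition, curvature, and statistical complexity. arXiv:2603.20645.

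## A Derivation of the extremality of the linear model

We prove Theorem 4. Write $\Lambda=\Lambda_{r,t}$ and
$$\Theta_k(M)=d^{-1}\sum_{j\le k}\lambda_j(M),\qquad\Gamma_k=\Theta_k(K_r)-\Theta_k(\Lambda(K_t)).$$
The function $\Theta_k(M)$ is the minimum of $d^{-1}\operatorname{tr}PM$ over orthogonal projections $P$ of rank $k$. It is therefore concave and monotone, and (9) gives
$$\mathbb E\,\Gamma_k\le0\qquad\text{for every data distribution.}\tag{21}$$
By (7), $\Theta_k$ and $\Theta_k\circ\Lambda$ are Lipschitz, with constants $1$ and $t/r$.

### A.1 The inequality along a trajectory

Fix a sequence $k=k_d$. Suppose that $\mathbb P(\Gamma_k>2\varepsilon)\ge2p$ along a subsequence, for some $\varepsilon,p>0$. By Section 6.4, $\mathbb E|\Gamma_k-\mathbb E[\Gamma_k\mid x_0]|\to0$. So the event $\mathcal E=\{\mathbb E[\Gamma_k\mid x_0]>\varepsilon\}$ eventually has probability at least $p$. Let $\tilde\mu=\mu(\cdot\mid\mathcal E)$. We claim that at every regular time $\tau$,
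$$\mathbb E\big[\|K_\tau(x_\tau)-\tilde K_\tau(x_\tau)\|\ \big|\ \mathcal E\big]\to0 .\tag{22}$$

Rescale to $\tau=1$. Apply (5) with $S=\mathbf 1_{\mathcal E}$, whose entropy is at most $\log2$. It shows that $e-e^S\to0$ in $L^1([1/2,2])$. By (11), the time $1$ is regular for $e^S$. Now $e^S$ is the sum of $\mathbb P(\mathcal E)\tilde e$ and a nondecreasing function, so $1$ is regular for $\tilde e$. Identity (5) also gives
$$\int_1^\infty\mathbb E\big[|s_\tau(x_\tau)-\tilde s_\tau(x_\tau)|^2\ \big|\ \mathcal E\big]\,\mathrm d\tau\le\frac{2\log2}p .$$

Under $\mathbb P(\cdot\mid\mathcal E)$, the path $(x_\tau)$ is the forward process of $\tilde\mu$. Use decomposition (18) under this measure, with $\tilde x_\tau=x_\tau$, $a=0$ and $\mathcal G=\sigma(x_1)$. As in Lemma 8, the left side of (22) is at most
$$\frac{\omega(1,\delta)}p+\tilde\omega(1,\delta)+\Big(\frac{2\log2}{p\,\delta^2d}\Big)^{1/2}.$$
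Let $d\to\infty$ and then $\delta\to0$. By (17), this proves (22).

Apply (22) at the times $r$ and $t$, and apply (21) to $\tilde\mu$. We get
$$\varepsilon\le\mathbb E[\Gamma_k\mid\mathcal E]\le\mathbb E[\tilde\Gamma_k\mid\mathcal E]+o(1)\le o(1),$$
a contradiction. Thus $(\Gamma_{k_d})_+\to0$ in probability for every sequence $k_d$.

For $k\le k'$, the bounds $K_r\succeq0$ and $\Lambda\le t/(t-r)$ give
$$\Gamma_k\le\Gamma_{k'}+\frac{k'-k}d\cdot\frac t{t-r}.$$
A union bound over the grid $k'=\lceil id/n\rceil$, $1\le i\le n$, with $n$ large and fixed, proves the inequality for all $k$ at once.

### A.2 The case of equality

Let $y$ be the estimator (10). By orthogonality of the posterior mean,
$$\mathbb E|\hat x_r-y|^2=r\,\mathbb E\operatorname{tr}[\Lambda(K_t)-K_r]=o(d).$$
With $x_t$ fixed, the Jacobian of $\hat x_r-y$ with respect to $x_r$ is $K_r-\Lambda(K_t)$.

Fix $0<\delta<r$. Given $(x_{r-\delta},x_t)$, the vector $x_r$ is Gaussian with covariance $\frac{\delta(t-r)}{t-r+\delta}I$. So (6) gives
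$$\mathbb E\big\|\mathbb E[K_r\mid x_{r-\delta},x_t]-\Lambda(K_t)\big\|\to0 .$$
Moreover $\mathbb E\|K_r-\mathbb E[K_r\mid x_{r-\delta},x_t]\|\le2\,\mathbb E\|K_r-K_{r-\delta}\|$. Let $d\to\infty$ and then $\delta\to0$, using Theorem 1(b). ∎

## B Derivation of the Jacobian on curved manifolds

We prove Theorem 5. Put $Q_t(z)=\Sigma(z)(t+\Sigma(z))^{-1}$. Rescaling $z$, we may take $\ell=1$. Then $A^\top A\succeq I$ and $m\le d$. Rescaling both $z$ and $x$ by $\sqrt t$ replaces $\kappa$ by $\kappa\sqrt t$, so it suffices to prove
$$\mathbb E\|K_1-Q_1\|\le70\,\kappa^{2/3}.$$
The left side is at most $2$, and it vanishes if $\kappa=0$. We may thus assume $0<\kappa\le1$.

The matrix $M_t=A(tD^{-1}+A^\top A)^{-1}$ satisfies
$$Q_t=M_tA^\top,\qquad(I-Q_t)AD=tM_t,\qquad\|M_t\|_{\rm op}\le1 .\tag{23}$$
The two identities follow from $(t+\Sigma)A=AD(tD^{-1}+A^\top A)$. The bound follows from $M_t^\top M_t\preceq(tD^{-1}+A^\top A)^{-1}\preceq I$.

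Define
$$n(t)=d^{-1}\mathbb E\operatorname{tr}(Q_t-K_t)_+,\qquad\chi(t)=d^{-1}\mathbb E\operatorname{tr}(K_t-Q_t),$$
so that $\mathbb E\|K_t-Q_t\|=\chi(t)+2n(t)$.

### B.1 A matrix lower bound

Given $x_1$, the latent vector has density proportional to $e^{-U}$, where $U(z)=\frac12z^\top D^{-1}z+\frac12|x_1-G(z)|^2$. With $\xi=x_1-G(z)$,
$$\nabla^2U=D^{-1}+A^\top A-N,\qquad N=\sum_i\xi_i\nabla^2G_i(z).$$
This density has Gaussian decay, and all integrands below grow at most polynomially. Integration by parts gives
$$\mathbb E[\nabla U\mid x_1]=0,\qquad\mathbb E[G\,\nabla U^\top\mid x_1]=\mathbb E[A\mid x_1],\qquad\mathbb E[\nabla U\nabla U^\top\mid x_1]=\mathbb E[\nabla^2U\mid x_1].$$

Let $z'$ be a conditionally independent copy of $z$ given $x_1$. Put $M=M_1(z')$, $Q'=Q_1(z')$ and $\Delta=A(z)-A(z')$. Then
$$\begin{aligned}0&\preceq\operatorname{Cov}\big(G(z)-M\nabla U(z)\mid x_1,z'\big)\\&=K_1-\mathbb E\big[MA^\top+AM^\top-M\nabla^2U\,M^\top\mid x_1,z'\big]=K_1-Q'-\mathbb E[\mathcal R\mid x_1,z'],\end{aligned}$$
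where
$$\mathcal R=(I-Q')\Delta M^\top+M\Delta^\top(I-Q')-M\Delta^\top\Delta M^\top+MNM^\top .$$

By (1),
$$\mathbb E\|\Delta\|_F^2\le\kappa^2\,\mathbb E|G(z)-G(z')|^2=2\kappa^2d\,e(1)\le2\kappa^2d .$$
Since $\xi$ is standard Gaussian and independent of $z$,
$$\mathbb E\|N\|_F^2=\mathbb E\sum_{j\le m}\|\partial_jA\|_F^2\le\kappa^2d .$$
Hence $\mathbb E\|\mathcal R\|\le(2\sqrt2+1)\kappa+2\kappa^2$. The function $\operatorname{tr}(\cdot)_+$ is monotone, and $(z',x_1)$ has the law of $(z,x_1)$. So $n(1)\le4\kappa+2\kappa^2\le6\kappa$. By scaling, $n(t)\le4\kappa\sqrt t+2\kappa^2t\le10\kappa$ for $1\le t\le2$.

### B.2 An upper bound on the trace

Let $\varepsilon=\kappa^{2/3}$, and reveal the weak observation $S=z+\varepsilon^{-1/2}g$, where $g$ is an independent standard Gaussian vector. By (1), $\operatorname{tr}\operatorname{Cov}(z\mid x_2)\le\operatorname{tr}C_2$. So data processing and the Gaussian capacity bound give
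$$\mathsf I(S;x_1)-\mathsf I(S;x_2)\le\mathsf I(S;z\mid x_2)\le\frac\varepsilon2\,\mathbb E\operatorname{tr}\operatorname{Cov}(z\mid x_2)\le\varepsilon d .$$
By (5),
$$\int_1^2\frac{e(t)-e^S(t)}t\,\mathrm dt\le4\varepsilon .\tag{24}$$

Given $S$, the vector $z$ is Gaussian with covariance $D_\varepsilon=D(I+\varepsilon D)^{-1}$, which is at most $D$ and at most $I/\varepsilon$. Now let $z'$ be a conditionally independent copy of $z$ given $S$, drawn independently of the noise. Put $A'=A(z')$, $Q'=Q_t(z')$ and $\Delta=A(z)-A'$. Then $\mathbb E\|\Delta\|_F^2\le2\kappa^2d/\varepsilon$.

With $\bar x=\mathbb E[x_0\mid S]$, consider the estimator $\bar x+Q'(x_t-\bar x)$. Its risk is at least $d\,e^S(t)$, because $z'$ carries no further information given $S$. The Gaussian Poincaré inequality, applied given $(S,z')$, bounds this risk from above, and we get
$$d\,e^S(t)\le\mathbb E\big\|(I-Q')(A'+\Delta)D_\varepsilon^{1/2}\big\|_F^2+t\,\mathbb E\operatorname{tr}Q'^2 .$$
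Expand the square.

- The term without $\Delta$ is at most $\operatorname{tr}[(I-Q')^2\Sigma(z')]=t\operatorname{tr}[Q'(I-Q')]$.
- By (23), $\|(I-Q')A'D_\varepsilon\|_{\rm op}\le t$. So the cross term is at most $2t\sqrt d\,\|\Delta\|_F$.
- The quadratic term is at most $\|\Delta\|_F^2/\varepsilon$.

Since $z'$ has the law of $z$, for $1\le t\le2$ we obtain
$$\frac{e^S(t)}t\le\frac1d\mathbb E\operatorname{tr}Q_t+\frac{2\sqrt2\,\kappa}{\sqrt\varepsilon}+\frac{2\kappa^2}{\varepsilon^2}\le\frac1d\mathbb E\operatorname{tr}Q_t+5\kappa^{2/3}.$$
Together with (24), this gives $\int_1^2\chi(t)\,\mathrm dt\le9\kappa^{2/3}$.

### B.3 From an average over times to every time

Choose $t\in(1,2]$ with $\chi(t)\le9\kappa^{2/3}$. Then $\mathbb E\|K_t-Q_t\|\le29\kappa^{2/3}$. We have $\Lambda_{1,t}(Q_t)=Q_1$, and $\Lambda_{1,t}$ is $2$-Lipschitz. So (9) and (7) give
$$\chi(1)\le d^{-1}\mathbb E\operatorname{tr}\big[\Lambda_{1,t}(K_t)-\Lambda_{1,t}(Q_t)\big]\le2\,\mathbb E\|K_t-Q_t\|\le58\kappa^{2/3}.$$
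Finally,
$$\mathbb E\|K_1-Q_1\|=\chi(1)+2n(1)\le58\kappa^{2/3}+12\kappa\le70\,\kappa^{2/3}.\qquad∎$$
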